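\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\z}{\zeta}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{Recursive optimal control on compact Riemannian manifolds:
an elementary proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controlled diffusion driven by smooth vector fields on a
compact Riemannian manifold without boundary. The control set is compact,
and the cost is given by a BSDE with Lipschitz data, continuous in time.
We give a short proof of X. Zhu's theorem that the value function satisfies
the dynamic programming principle and is the unique viscosity solution of
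the Hamilton--Jacobi--Bellman equation. Uniqueness follows from an explicit
smoothing formula and the basic $L^2$ estimate for BSDEs. The proof needs
neither the Crandall--Ishii lemma nor curvature estimates, and the vector
fields need not be parallel.

\medskip\noindent\textit{Keywords:} Dynamic programming; Backward SDE;
Riemannian manifold; Viscosity solution; Shaking the coefficients.
\end{abstract}

\section{Introduction}

In a recursive control problem the cost is the initial value of a backward
stochastic differential equation (BSDE); see El Karoui, Peng and Quenez [5].
For states in Euclidean space, Peng [12, 14] established the dynamic
programming principle (DPP) and derived from it the
Hamilton--Jacobi--Bellman (H-J-B) equation in the viscosity sense. Zhu [15]
carried these results over to compact Riemannian manifolds, and proved
uniqueness when the diffusion vector fields are invariant under parallel
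transport. That uniqueness proof quotes a parabolic version of the comparison
theory of Azagra, Ferrera and Sanz [1], which combines the Crandall--Ishii
lemma [4] with curvature estimates for the Hessian of the squared distance.
Gao and L\"u [7] removed the parallelism assumption for non-recursive costs,
again using the Crandall--Ishii lemma. This lemma rests in turn on the
theorems of Alexandrov and Jensen on semiconvex functions.

Our aim is to prove Zhu's results without these tools. A smooth subsolution
can be compared with a viscosity supersolution directly from the definition,
so we approximate the value function by smooth subsolutions. Krylov's method
of shaking the coefficients [8] does this by a convolution, but a convolution
preserves subsolutions only if the equation is concave. A Lipschitz generator
need not be concave in $(y,z)$. We get around this by adding to the
convolution a correction that depends on the local variance; see (3.4).

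The idea of proving uniqueness by comparison with the value function goes
back to Lions [9]. The closest works to ours are those of Bouchard and Nutz
[3] and Qiu [13]. The first applies shaking to controlled forward-backward
equations, assuming both concavity and a comparison principle. The second
uses shaken value functions to prove uniqueness, for random coefficients and
a non-recursive cost. We also borrow the embedding from [15], the backward
semigroup and the pasting of controls from [14], the linearization of BSDEs
from [5], and the reduction to constant controls from Nisio [10]. Our lower
functions are akin to the stochastic subsolutions of Bayraktar and S\^{\i}rbu
[2]. Formula (3.4) has the form of a shortfall risk measure [6] with quadratic
loss; to our knowledge its use as a mollifier is new.

\vspace{3mm}

Let $W$ be a $d$-dimensional Brownian motion, $(\F_t)$ its augmented natural
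filtration, and $E_t=E[\,\cdot\,|\F_t]$. Fix $T>0$ and a nonempty compact set
$U\subset\R^{d+1}$, whose points we write as $a=(a_0,\dots,a_d)$. Let
$\U_{t,s}$ be the set of progressively measurable $U$-valued processes on
$[t,s]$. Let $\U^t_{t,s}$ consist of those that are progressively measurable
for the augmented filtration of $(W_r-W_t)_{r\ge t}$.

Let $M$ be a compact Riemannian manifold without boundary. We take it
connected, since its components can be treated separately. Let
$V_0,\dots,V_d$ be time-dependent vector fields on $M$, smooth in $x$ and
continuous in $(t,x)$ together with their $x$-derivatives. For
$v\in\U_{t,T}$, the state and the cost are determined by
\begin{align}
dX_r&=v_0(r)V_0(r,X_r)\,dr+\sum_{\alpha=1}^d V_\alpha(r,X_r)\circ
v_\alpha(r)\,dW^\alpha_r, & X_t&=x, \tag{1.1}\\
-dY_r&=f(r,X_r,Y_r,Z_r,v(r))\,dr-Z_r\,dW_r, & Y_T&=\Phi(X_T). \tag{1.2}
\end{align}
As in [15], (1.1) is understood through its It\^o form (2.1). The Borel
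functions $f:[0,T]\times M\times\R\times\R^{1\times d}\times U\to\R$ and
$\Phi:M\to\R$ satisfy:

\medskip
(A1) $\Phi$ is Lipschitz, and $f$ is Lipschitz in $(x,y,z,a)$ uniformly in $t$.

(A2) $f(t,x,0,0,a)$ is bounded.

\medskip\noindent
Put $J(t,x;v)=Y_t$. The value function is
\[
u(t,x)=\essinf_{v\in\U_{t,T}}J(t,x;v).
\]

Section 2 proves the DPP under (A1) and (A2). Section 3 proves that $u$ is
the unique viscosity solution of the H-J-B equation when $f$ is also
continuous in $t$, as [15] tacitly requires. These are Theorems 2.5, 3.2 and
3.7 of [15], without the hypotheses (H1) and (H2) on parallel transport made
there.

We use the embedding and tubular neighbourhood theorems, It\^o calculus for
Lipschitz SDEs, and one result on BSDEs, due to Pardoux and Peng [11]: if the
generator is uniformly Lipschitz in $(y,z)$ and square integrable at $(0,0)$,
and the terminal value is in $L^2$, then there is a unique square integrable
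adapted solution.

\section{Dynamic Programming Principle}

Embed $M$ in some $\R^n$. Let $\pi$ be the nearest point projection of a
tubular neighbourhood onto $M$, and let $\chi$ be a smooth cut-off, compactly
supported in this neighbourhood and equal to $1$ near $M$. Extend the vector
fields to $\R^n$ as $\chi(x)V_\alpha(t,\pi(x))$. The It\^o form of (1.1) is
\begin{equation}
dX_r=b(r,X_r,v(r))\,dr+\sigma(r,X_r,v(r))\,dW_r, \tag{2.1}
\end{equation}
where $b=a_0V_0+\frac12\sum_{\alpha\ge1}a_\alpha^2(DV_\alpha)V_\alpha$ and
$\sigma=(a_1V_1,\dots,a_dV_d)$. Its generator is
$a_0V_0+\frac12\sum_{\alpha\ge1}a_\alpha^2V_\alpha V_\alpha$. The extended
fields annihilate $|x-\pi(x)|^2$, so by It\^o's formula a solution that starts
on $M$ stays on $M$.

By compactness, the Riemannian distance is at most a constant times
$|x-x'|\wedge1$. Hence, for large $L$,
\[
\min_{x'\in M}\big\{f(t,x',y,z,a)+L(|x-x'|\wedge1)\big\}
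\]
extends $f$ to all $x\in\R^n$. Extend $\Phi$ in the same way. Then the
following holds for some $K$.

\medskip
(E) The control set is a compact subset of a Euclidean space. The functions
$b,\sigma,f,\Phi$ are Borel and $K$-Lipschitz in each of $x,y,z,a$. The
functions $b,\sigma,\Phi$ and $f(\cdot,\cdot,0,0,\cdot)$ are bounded by $K$.

\medskip\noindent
In this section we work in $\R^n$ with any data that satisfy (E). The letter
$C$ denotes positive constants that depend only on $K$, $T$ and the
dimensions.

Let $t\le s\le T$, $\z\in L^2(\F_t;\R^n)$ and $v\in\U_{t,s}$, and let $X$
solve (2.1) with $X_t=\z$. If $X'$ corresponds to another pair $(\z',v')$,
put
\[
\Delta_s=|\z-\z'|^2+E_t\int_t^s|v(r)-v'(r)|^2dr .
\]
It\^o's isometry and Gronwall's lemma give the usual estimates
\begin{equation}
E_t|X_r-X'_r|^2\le C\Delta_s,\qquad E_t|X_r-\z|^2\le C(r-t),
\qquad t\le r\le s. \tag{2.2}
\end{equation}

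For $\eta\in L^2(\F_s)$, solve the BSDE in (1.2) on $[t,s]$ with $Y_s=\eta$,
and set $G^{\z,v}_{t,s}[\eta]=Y_t$. This is Peng's backward semigroup. Inside
the brackets, $X$ denotes the state process with the same $(t,\z,v)$. Thus
$J(t,\z;v)=G^{\z,v}_{t,T}[\Phi(X_T)]$. Uniqueness of solutions gives
\begin{equation}
G^{\z,v}_{t,s}[\eta]=G^{\z,v}_{t,r}\big[G^{X_r,v}_{r,s}[\eta]\big],
\qquad t\le r\le s. \tag{2.3}
\end{equation}
If $x$ is deterministic, $v\in\U^t_{t,s}$ and $g$ is bounded and Borel, then
$G^{x,v}_{t,s}[g(X_s)]$ is deterministic, because both equations can be solved
in the filtration of $W-W_t$.

All our estimates for $G$ come from the following standard linearization.

\head{Lemma 2.1.} Let $Y',Z',\gamma$ be square integrable progressively
measurable processes on $[t,s]$ with
\[
-dY'_r=\big(f(r,X_r,Y'_r,Z'_r,v(r))+\gamma_r\big)dr-Z'_r\,dW_r .
\]
Then there is a process $\Gamma>0$ such that
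\begin{equation}
Y'_t-G^{\z,v}_{t,s}[\eta]
=E_t\Big[\Gamma_s(Y'_s-\eta)+\int_t^s\Gamma_r\gamma_r\,dr\Big] \tag{2.4}
\end{equation}
and, with $\beta=2K+K^2$,
\begin{equation}
E_t\Gamma_r^2\le e^{\beta(r-t)},\qquad E_t|\Gamma_r-1|^2\le C(r-t). \tag{2.5}
\end{equation}

\head{Proof:} Let $(Y,Z)$ be the solution with terminal value $\eta$. Using
difference quotients, write
\[
f(r,X_r,Y'_r,Z'_r,v(r))-f(r,X_r,Y_r,Z_r,v(r))
=p_r(Y'_r-Y_r)+q_r\cdot(Z'_r-Z_r)
\]
with $|p|,|q|\le K$. Let $d\Gamma_r=\Gamma_r(p_r\,dr+q_r\cdot dW_r)$ and
$\Gamma_t=1$. The drift of $\Gamma^2$ is $(2p+|q|^2)\Gamma^2\le\beta\Gamma^2$.
This gives the first bound in (2.5), and the second follows from the equation
for $\Gamma$. By It\^o's formula,
$\Gamma(Y'-Y)+\int_t^\cdot\Gamma_r\gamma_r\,dr$ is a local martingale. Its
supremum is integrable, since $\sup\Gamma$ and $\sup|Y'-Y|$ are in $L^2$.
So it is a martingale, which is (2.4). \fin

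\head{Lemma 2.2.} The map $\eta\mapsto G^{\z,v}_{t,s}[\eta]$ is
nondecreasing, and
\begin{align}
|G^{\z,v}_{t,s}[\eta']-G^{\z,v}_{t,s}[\eta]|^2
&\le e^{\beta(s-t)}E_t|\eta'-\eta|^2, \tag{2.6}\\
|G^{\z',v'}_{t,s}[\eta]-G^{\z,v}_{t,s}[\eta]|^2&\le C\Delta_s, \tag{2.7}\\
|G^{\z,v}_{t,s}[c]-c|&\le C(1+|c|)(s-t),\qquad c\in\R. \tag{2.8}
\end{align}
Consequently
\begin{equation}
|J(t,\z;v)|\le C,\qquad |J(t,\z;v)-J(t,\z';v')|^2\le C\Delta_T. \tag{2.9}
\end{equation}

\head{Proof:} Apply (2.4), (2.5) and the Cauchy--Schwarz inequality three
times. For monotonicity and (2.6), let $Y'$ be the solution with terminal
value $\eta'$, so that $\gamma=0$. For (2.7), let $Y'$ be the solution for
$(\z',v')$, so that $|\gamma|\le K(|X-X'|+|v-v'|)$, and use (2.2). For (2.8),
take $Y'=c$ and $Z'=0$, so that $|\gamma|\le K(1+|c|)$. Since $\Phi$ is
bounded and Lipschitz, (2.9) follows from these bounds and (2.2). \fin

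The next notion serves both for the DPP and for uniqueness. Let
$D\subset\R^n$ be a closed set that solutions of (2.1) cannot leave. We shall
use $D=\R^n$ and $D=M$.

\head{Definition 2.3.} A bounded function $w$ on $[0,T]\times D$, continuous
in $x$, is a \emph{lower function on $D$} if
\[
w(t,x)\le G^{x,a}_{t,s}[w(s,X_s)]
\]
for all $t\le s\le T$, all $x\in D$ and all constant controls $a\in U$.

\head{Lemma 2.4.} If $w$ is a lower function on $D$, then
\[
w(t,\z)\le G^{\z,v}_{t,s}[w(s,X_s)]\quad\text{a.s.}
\]
for every $D$-valued $\z\in L^2(\F_t;\R^n)$ and every $v\in\U_{t,s}$.

\head{Proof:} By (2.2), (2.6), (2.7) and bounded convergence, the inequality
is preserved under limits of $(\z,v)$ in $L^2(P)\times L^2(dr\otimes P)$.

Suppose first that $v$ does not depend on time, and that $(\z,v)$ is
$\F_t$-measurable and takes finitely many values. On the event
$\{\z=x,\ v=a\}$, the same three estimates show that the right side equals
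$G^{x,a}_{t,s}[w(s,X_s)]$. So the inequality holds, and by passing to the limit
it holds for such $v$ and any $\z$. By (2.3) and monotonicity, it then holds
for every finitely valued adapted step control on a deterministic time grid.

These controls are dense in $\U_{t,s}$. Indeed, approximate $v$ by finitely
valued adapted step processes, as in the construction of the It\^o integral,
and move each value to a nearest point of $U$. This at most doubles the
error. \fin

\head{Theorem 2.5.} Assume (E), which holds in particular for the extended
data under (A1) and (A2). Then $u$ is deterministic and bounded, and
\[
|u(t,x)-u(s,x')|\le C(|x-x'|+|t-s|^{1/2}).
\]
For $t\le s\le T$,
\begin{equation}
u(t,x)=\essinf_{v\in\U_{t,s}}G^{x,v}_{t,s}[u(s,X_s)]
=\inf_{v\in\U^t_{t,s}}G^{x,v}_{t,s}[u(s,X_s)]. \tag{2.10}
\end{equation}

\head{Proof:} Put $\bar u(t,x)=\inf_{v\in\U^t_{t,T}}J(t,x;v)$. This function
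is deterministic, and by (2.9) it is bounded and Lipschitz in $x$. We check
that it is a lower function on $\R^n$.

Fix $t\le s$, $x$, $a$ and $\e>0$. Split $\R^n$ into countably many Borel sets
$B_i$ of diameter at most $\e$. Choose $x_i\in B_i$ and $v^i\in\U^s_{s,T}$
with $J(s,x_i;v^i)\le\bar u(s,x_i)+\e$. Let $v$ equal $a$ on $[t,s)$, and
equal $v^i$ on $[s,T]$ when $X_s\in B_i$. Then $v\in\U^t_{t,T}$. Applying (2.9)
on each event $\{X_s\in B_i\}$ gives $J(s,X_s;v)\le\bar u(s,X_s)+C\e$. By
(2.3) and Lemma 2.2,
\[
\bar u(t,x)\le J(t,x;v)=G^{x,a}_{t,s}[J(s,X_s;v)]
\le G^{x,a}_{t,s}[\bar u(s,X_s)]+C\e .
\]
Letting $\e\to0$ shows that $\bar u$ is a lower function.

Since $\bar u(T,\cdot)=\Phi$, Lemma 2.4 on $[t,s]$ and on $[s,T]$ now gives,
for every $v\in\U_{t,T}$,
\[
\bar u(t,x)\le G^{x,v}_{t,s}[\bar u(s,X_s)]
\le G^{x,v}_{t,s}[J(s,X_s;v)]=J(t,x;v).
\]
The infimum of the last term over the subclass $\U^t_{t,T}$ is already
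$\bar u(t,x)$. This proves $u=\bar u$ and both equalities in (2.10).

Finally, (2.6), (2.2) and (2.8) with $c=u(s,x)$ give
$|G^{x,v}_{t,s}[u(s,X_s)]-u(s,x)|\le C(s-t)^{1/2}$. With (2.10), this is the
estimate in time. \fin

\section{The viscosity solution of the H-J-B equation on Riemannian manifolds}

We return to the problem on $M$ and assume in addition:

\medskip
(A3) $f$ is continuous in $t$.

\medskip\noindent
This is not listed in [15], but it is used there for both existence and
uniqueness. It cannot simply be dropped: if $\Phi=0$ and $f=1_{\{t=T/2\}}$,
then $u=0$ is not a supersolution in the sense below.

For $g\in C^2(M)$, set
\[
H^a(t,x;g)=a_0V_0g+\frac12\sum_{\alpha=1}^d a_\alpha^2V_\alpha V_\alpha g
+f\big(t,x,g,\{a_\alpha V_\alpha g\}_{\alpha=1}^d,a\big),
\]
with all terms evaluated at $(t,x)$, and let $H=\min_{a\in U}H^a$. These
functions are jointly continuous, and uniformly Lipschitz in $g\in C^2(M)$.
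For $\p\in C^{1,2}([0,T]\times M)$, write
\[
F^a\p(t,x)=\partial_t\p(t,x)+H^a(t,x;\p(t,\cdot)),\qquad
F\p=\min_{a\in U}F^a\p .
\]
The H-J-B equation is
\begin{equation}
Fu=0\ \text{ on }[0,T)\times M,\qquad u(T,\cdot)=\Phi. \tag{3.1}
\end{equation}

\head{Definition 3.1.} A function $w\in C([0,T]\times M)$ is a \emph{viscosity
supersolution} of (3.1) if $w(T,\cdot)\ge\Phi$, and $F\p(t,x)\le0$ whenever
$\p\in C^{1,2}([0,T]\times M)$, $\p\le w$, $\p(t,x)=w(t,x)$ and $t<T$. It is a
\emph{viscosity subsolution} if $w(T,\cdot)\le\Phi$, and $F\p(t,x)\ge0$ under
the same conditions with $\p\ge w$. It is a \emph{viscosity solution} if it is
both.

\medskip
It is enough for $\p$ to be defined, and to lie on the correct side of $w$,
near $(t,x)$. A cut-off then joins it to the constant $\min w$ or $\max w$.

\head{Theorem 3.2.} Under (A1)--(A3), $u$ is a viscosity solution of (3.1).

\medskip
One lemma is needed. We state it with the uniformity that the uniqueness
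proof will use.

\head{Lemma 3.3.} As $h\downarrow0$,
\begin{equation}
\inf_{v\in\U^t_{t,t+h}}G^{x,v}_{t,t+h}[\p(t+h,X_{t+h})]
=\p(t,x)+hF\p(t,x)+o(h), \tag{3.2}
\end{equation}
uniformly for $(t,x)\in[0,T-h]\times M$ and for $\p$ in a compact subset of
$C^{1,2}([0,T]\times M)$.

\head{Proof:} By It\^o's formula, Lemma 2.1 applies to $Y'_r=\p(r,X_r)$, with
$Z'_r=\{v_\alpha(r)V_\alpha\p(r,X_r)\}_{\alpha=1}^d$ and
$\gamma_r=-F^{v(r)}\p(r,X_r)$. Hence
\[
G^{x,v}_{t,t+h}[\p(t+h,X_{t+h})]-\p(t,x)
=E\int_t^{t+h}\Gamma_r\,F^{v(r)}\p(r,X_r)\,dr .
\]
By compactness, the functions $F^a\p$ are uniformly bounded and
equicontinuous. So by (2.5) and (2.2), the right side equals
$E\int_t^{t+h}F^{v(r)}\p(t,x)\,dr+o(h)$, uniformly in $t,x,\p$ and $v$. The
infimum of this last expectation is $hF\p(t,x)$, attained by a constant
control. \fin

\head{The proof of Theorem 3.2.} By Theorem 2.5, $u$ is continuous, and
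$u(T,\cdot)=\Phi$. Let $\p\le u$, with equality at $(t,x)$, where $t<T$. By
(2.10) and monotonicity, the left side of (3.2) is at most $u(t,x)=\p(t,x)$.
Hence $F\p(t,x)\le0$. If $\p\ge u$, the inequalities are reversed. \fin

We turn to uniqueness. The main step is to approximate $u$ by lower functions
that are smooth in $x$.

\head{Lemma 3.4.} For every $\e>0$ there is a lower function $\psi$ on $M$
such that $\psi\ge u-C\e$, $\psi(T,\cdot)\le\Phi$, and
$t\mapsto\psi(t,\cdot)$ is continuous from $[0,T]$ to $C^2(M)$.

\head{Proof:} We first shake the coefficients, following Krylov [8]. Consider
the problem in $\R^n$ with controls $(a,\xi)\in U\times\{|\xi|\le\e\}$, terminal
function $\Phi$, and coefficients
\[
b(t,x+\xi,a),\qquad\sigma(t,x+\xi,a),\qquad f(t,x+\xi,y,z,a).
\]
It satisfies (E) with constant $2K$, so Theorem 2.5 applies to its value
function $u^\e$. Setting the second control to zero recovers the original
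problem, and by (2.9) this changes each cost by at most $C\e$. Thus
$|u^\e-u|\le C\e$.

For $|\xi|\le\e$, put $w_\xi(t,x)=u^\e(t,x-\xi)$. Since $u$ is Lipschitz in
$x$, we have $|w_\xi-u|\le\delta/2$ with $\delta=C\e$. Let $X$ be the original
state started at $(t,x)$ under the constant control $a$. The shaken state
started at $(t,x-\xi)$ under the constant control $(a,\xi)$ is $X-\xi$, and the
two BSDEs have the same generator. So (2.10) for $u^\e$ gives
\begin{equation}
w_\xi(t,x)\le G^{x,a}_{t,s}[w_\xi(s,X_s)],\qquad|\xi|\le\e. \tag{3.3}
\end{equation}

Next we average. Let $\langle\cdot\rangle$ denote integration in $\xi$ against
a smooth probability density supported in $\{|\xi|\le\e\}$. Put
\[
m=\langle w_\xi\rangle,\qquad Q=\langle w_\xi^2\rangle-m^2,\qquad
\Lambda(t)=2\delta^2e^{\beta(T-t)} .
\]
Then $|w_\xi-m|\le\delta$, so $0\le Q\le\delta^2$ and
$\Lambda-Q\ge\delta^2$. Define
\begin{equation}
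\psi=m-\sqrt{\Lambda-Q}. \tag{3.4}
\end{equation}
The functions $m$ and $\langle w_\xi^2\rangle$ are convolutions in $x$ of
bounded continuous functions with a smooth kernel. Hence $\psi$ is bounded,
and $\psi$ and all its $x$-derivatives are continuous in $(t,x)$. Also
$\psi\ge u-C\e$, and
\begin{equation}
\psi\le m-\delta\le w_\xi,\qquad
\big\langle(w_\xi-\psi)^2\big\rangle=Q+(m-\psi)^2=\Lambda. \tag{3.5}
\end{equation}
In particular $\psi(T,\cdot)\le w_0(T,\cdot)=\Phi$.

Suppose that $\psi(t,x)>G^{x,a}_{t,s}[\psi(s,X_s)]$ for some $t\le s$, $x$ and
$a$. By (3.5) and (3.3), for every $|\xi|\le\e$,
\[
0\le(w_\xi-\psi)(t,x)
<G^{x,a}_{t,s}[w_\xi(s,X_s)]-G^{x,a}_{t,s}[\psi(s,X_s)].
\]
Square this, apply (2.6), and average over $\xi$. By Fubini's theorem and
(3.5),
\[
\Lambda(t)<e^{\beta(s-t)}E\big\langle(w_\xi-\psi)^2(s,X_s)\big\rangle
=e^{\beta(s-t)}\Lambda(s)=\Lambda(t).
\]
This is impossible. So $\psi$, restricted to $M$, is a lower function. \fin

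\head{Lemma 3.5.} Under (A1)--(A3), every viscosity supersolution $w$ of (3.1)
satisfies $w\ge u$.

\head{Proof:} It suffices to show $\psi\le w$ for each $\psi$ from Lemma 3.4.
Set $\psi(t,\cdot)=\psi(T,\cdot)$ for $t>T$, and let
\[
\psi_h(t,x)=\frac1h\int_t^{t+h}\psi(r,x)\,dr .
\]
Then $\psi_h\in C^{1,2}([0,T]\times M)$. Apply Lemma 3.3 to the compact family
of time-independent functions $\psi(s,\cdot)$, $s\in[0,T]$. Together with
Lemma 2.4, it gives
\[
\psi(t,x)\le\psi(t+h,x)+hH(t,x;\psi(t+h,\cdot))+o(h),
\]
uniformly on $[0,T-h]\times M$. Here
$\psi(t+h,x)-\psi(t,x)=h\,\partial_t\psi_h(t,x)$, and
$\psi(t+h,\cdot)-\psi_h(t,\cdot)\to0$ in $C^2(M)$, uniformly in $t$. So, given
$\kappa>0$, for all small $h$ we have
\[
F\psi_h\ge-\kappa\ \text{ on }[0,T-h]\times M,\qquad
\psi_h\le w+\kappa\ \text{ on }[T-h,T]\times M .
\]
The second inequality follows from $\psi(T,\cdot)\le w(T,\cdot)$ and uniform
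continuity.

Let $\theta(t)=e^{(K+1)(T-t)}$, and let $c$ be the maximum of
$(\psi_h-w)/\theta$ on $[0,T]\times M$, attained at $(t,x)$. Suppose that
$c>\kappa$. Then $t<T-h$, and $\p=\psi_h-c\theta$ satisfies $\p\le w$, with
equality at $(t,x)$. Since $f$ is $K$-Lipschitz in $y$, at this point
\[
F\p\ge F\psi_h+(K+1)c\theta-Kc\theta\ge c-\kappa>0 .
\]
This contradicts Definition 3.1. Hence $\psi_h\le w+\kappa\theta$. Let $h\to0$
and then $\kappa\to0$. \fin

Subsolutions are handled by the same lemma, after a change of sign.

\head{Theorem 3.6.} Under (A1)--(A3), every viscosity subsolution of (3.1) is
at most $u$, and every viscosity supersolution is at least $u$. In particular,
$u$ is the only viscosity solution of (3.1).

\head{Proof:} By Theorem 3.2 and Lemma 3.5, it remains to show $w\le u$ for a
subsolution $w$. Fix $s\in(0,T]$, $a\in U$ and a Lipschitz function
$g\ge w(s,\cdot)$ on $M$. Consider the problem with the same vector fields,
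horizon $s$, control set $\{a\}$, terminal function $-g$ and generator
$-f(t,x,-y,-z,a)$. It satisfies (A1)--(A3). Its value function is
$-G^{x,a}_{t,s}[g(X_s)]$, and its H-J-B operator is $\p\mapsto-F^a(-\p)$.

If $\p$ touches $-w$ from below at $(t,x)$ with $t<s$, then $-\p$ touches $w$
from above, so $F^a(-\p)\ge F(-\p)\ge0$ there. Also $-w(s,\cdot)\ge-g$. Thus
$-w$ is a supersolution for the new problem, and Lemma 3.5 gives
\[
w(t,x)\le G^{x,a}_{t,s}[g(X_s)],\qquad t\le s,\ x\in M .
\]
Let $g\to w(s,\cdot)$ uniformly. By (2.6), $w$ is a lower function on $M$.
Lemma 2.4 and $w(T,\cdot)\le\Phi$ now give $w(t,x)\le J(t,x;v)$ for every
$v\in\U_{t,T}$. Hence $w\le u$. \fin

\head{Remark 3.7.} Theorem 3.6 also holds if the tests in Definition 3.1 are
imposed only for $0<t<T$. In Lemma 3.5, take for $c$ the maximum of
$(\psi_h-w)/\theta-\kappa/t$ and use $\p=\psi_h-(c+\kappa/t)\theta$. The same
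computation gives $\psi\le w$ for $t>0$, and continuity gives it at $t=0$.

\end{document}
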